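# The exact threshold for counting faint sources with a large uncalibrated linear array

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the number $K$ of sources from $N$ snapshots of a uniform linear array whose $M$ sensors have unknown complex gains, when $M/N\to c\in(0,1)$. The sources are bounded in number, Gaussian, uncorrelated and resolved, the noise is white Gaussian, and no gain is dominant. Likelihood penalization (LP) methods based on sample eigenvalues need every signal-to-noise ratio (SNR) $\lambda_k$ to exceed $\sqrt c$. We prove that, when $\sum_k\lambda_k^2>c$, the minimax threshold for the weakest SNR is $q^{-1}\sqrt{2\log M/N}$, where $q\in(0,1)$ solves $(1-q)\sum_k\lambda_k^2/(1+q\lambda_k)=c$. At any fixed factor above this level, a polynomial-time LP estimator that knows only a bound on $K$ is consistent in probability. At any fixed factor below it, no estimator separates $K$ from $K-1$ better than a guess, in the worst case over gains and directions. When $\sum_k\lambda_k^2<c$, the sources cannot be consistently separated from pure noise in the worst case.**

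## I. Introduction

The AIC and MDL estimators of Wax & Kailath [1] count sources from the eigenvalues of the sample covariance matrix, and so need no calibration of the array. Zhao et al. [2] settled their consistency for fixed $M$. Vallet, Loubaton & Mestre [3] treated the regime $M/N\to c$. They found the penalties that make an LP method consistent, provided that the weakest SNR exceeds the eigenvalue separation threshold $\sqrt c$. Later works [4]–[6] refined the analysis and the penalties, always above this threshold. Sources below it cannot be consistently distinguished from pure noise by the eigenvalues [7].

An uncalibrated array is nevertheless far from unstructured. Its geometry is often known, and each unknown sensor gain multiplies all the sources alike. If the gains were known, a source would only have to stand out among about $M$ noise beams, whose largest excess power is
$$\tau=\sqrt{2\log M/N}.$$
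Since $\tau\to0$, this leaves a wide gap, and one may ask what the lack of calibration really costs.

This paper determines that cost for a uniform linear array and a bounded number of uncorrelated, resolved sources (see Section II). It is a constant factor $1/q$ in SNR, where $q$ measures how well the sources jointly calibrate the array. When $q>0$, the boundary of consistent enumeration, in the worst case over gains and directions, is
$$q\,\lambda_{K,N}=\tau. \tag{1}$$
All the sources may then lie below $\sqrt c$, and the weakest SNR may tend to zero. The difficulty is that the gains cannot be estimated consistently, and that nearly all the snapshots must serve both for calibration and for the search. For the converse, one has to control, at polynomially small probabilities, a likelihood ratio whose null hypothesis already contains a detectable signal with $M$ unknown parameters.

Self-calibration goes back at least to [8]. Its theory covers fixed arrays with many snapshots [9] and recovery guarantees for bilinear inverse problems [10], [11]. To our knowledge, no exact enumeration threshold has been obtained there. The equation for $q$ appears in optimally weighted PCA of independent samples [12], and collective conditions like $q>0$ are known in multi-view spiked models [13], [14]. Those works concern the recovery or detection of spikes of constant strength. Our contribution is the boundary (1) for a vanishing source of unknown direction.

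Section II gives the model. Section III collects the random matrix results. Section IV constructs the LP estimator and proves its consistency, Section V proves the converse, and Section VI evaluates the threshold on two examples.

## II. Model and problem statement

Let $D_\theta=\operatorname{diag}(e^{im\theta})_{0\le m<M}$. The unknown gains form a vector $g\in\mathbb C^M$, normalized by $|g|=1$. A source at electrical angle $\theta_k$ has the signature $u_k=D_kg$, where $D_k=D_{\theta_k}$. We observe
$$Y=\sigma\,(U\Lambda^{1/2}S+V)\in\mathbb C^{M\times N},$$
with $U=[u_1,\dots,u_K]$ and $\Lambda=\operatorname{diag}(\lambda_{1,N},\dots,\lambda_{K,N})$. The entries of $S$ and $V$ are independent standard complex Gaussians. Each snapshot thus has covariance $\sigma^2(I+B)$, where $B=U\Lambda U^*$.

We assume $M/N\to c\in(0,1)$ and write $\ell=\log M$. A *scenario* is a deterministic sequence of parameters, indexed by $N$, such that:

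- **(A1)** $K$ is fixed and at most a known $\bar K$, the SNRs satisfy $\lambda_{1,N}\ge\dots\ge\lambda_{K,N}>0$, and $\lambda_{k,N}\to\lambda_k\in[0,\infty)$;
- **(A2)** $\max_m|g_m|\le\ell/\sqrt M$;
- **(A3)** $M\operatorname{dist}(\theta_k-\theta_l,2\pi\mathbb Z)\to\infty$ and $u_k^*u_l\to0$ for $k\ne l$.

The phases of the gains are arbitrary. If their moduli are equal, the second half of (A3) follows from the first. By (A3), the nonzero eigenvalues of $B$ are $\lambda_{k,N}(1+o(1))$, so these SNRs agree with those of [3].

If $\sum_k\lambda_k^2>c$, let $q$ be the unique solution in $(0,1)$ of
$$(1-q)\sum_{k=1}^K\frac{\lambda_k^2}{1+q\lambda_k}=c. \tag{2}$$
Otherwise let $q=0$. An estimator $\hat K$ is *consistent* in a scenario if $\mathbb P(\hat K=K)\to1$.

Below, "w.h.p." means with probability tending to one, and limits of random quantities are in probability. The letter $C$ denotes constants independent of $N$.

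## III. Random matrix theory results

In this section $\sigma=1$ and $R=YY^*/N$.

### A. The demodulated covariance matrix

Let $d$ be the number of nonzero limits $\lambda_k$, and put
$$w_k=\frac{\lambda_k}{1+\lambda_k},\qquad H^\circ=\sum_{k\le d}w_kD_k^*RD_k .$$
In the $k$th term, source $k$ has the signature $g$, so the sources reinforce each other. The terms share the same noise, which we handle with the following result.

**Theorem 1** (Bandeira, Boedihardjo & van Handel [15, Cor. 2.2, Lemma 2.4, Thm. 2.8])**.** *Let $\mathcal X=A_0+\mathcal X_0$ be Hermitian of dimension $O(N)$, with $A_0$ deterministic and $\mathcal X_0$ centered Gaussian. Put $\mathcal S(Z)=\mathbb E[\mathcal X_0Z\mathcal X_0]$. Assume that $\|\mathcal S(I)\|=O(1)$ and that the covariance matrix of the entries has norm $O(1/N)$. Then*
$$\|\mathcal X\|\le\max_\pm\inf_{Z>0}\lambda_{\max}\big(Z^{-1}\pm A_0+\mathcal S(Z)\big)+o_P(1).$$
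*For fixed $\zeta$ with $\operatorname{Im}\zeta>0$, one has $\|\mathbb E(\zeta-\mathcal X)^{-1}-G\|\to0$, where $G^{-1}+A_0+\mathcal S(G)=\zeta I$ and $\|G\|\le1/\operatorname{Im}\zeta$.*

The variational formula is Lehner's, and the equation for $G$ is found in [16].

**Proposition 1.** *Assume $q>0$. Let $H$ be Hermitian, with eigenvalues $t_1\ge t_2\ge\cdots$ and $\|H-H^\circ\|\to0$. There are constants $0<z_1<z_2<z_*$ such that, with $\Pi$ the spectral projector of $H$ on $(z_2,\infty)$:*

1. *$t_{K^2+1}\le z_1+o_P(1)$, and $y^*\Pi g-q\,y^*g\to0$ for all deterministic unit vectors $y=y_N$;*
2. *$N^{-1}\sum_{t_i\le z_2}(z_*-t_i)^{-1}\to1-q$;*
3. *if $g$ and the vectors $D_k^*u_l$ ($k\neq l$, $k,l\le d$) are orthonormal, then $t_1\to z_*$ and $t_2\le z_1+o_P(1)$.*

*Proof:* Define
$$\beta_k(x)=\frac{w_k}{1-w_kx},\qquad z(x)=\frac cx+\sum_k\beta_k(x),\qquad h(x)=\frac cx-\sum_k\lambda_k\beta_k(x).$$
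At $x_*=1-q$ we have $\beta_k=\lambda_k/(1+q\lambda_k)$. Thus (2) gives $h(x_*)=0$ and $c=x_*\sum_k\beta_k^2(1+q\lambda_k)$. As $\beta_k'=\beta_k^2$, it follows that
$$h'(x_*)=-x_*^{-1}\sum_k\beta_k^2(1+\lambda_k),\qquad z'(x_*)=q\,h'(x_*)<0. \tag{3}$$
The function $x^2z'(x)$ increases on $(0,1]$. Also $\beta_k(x_*)\lambda_l\le\beta_1(x_*)\lambda_1<c/x_*$ when $d\ge2$. We can therefore choose $x_1\in(x_*,1)$ such that $z'<0$ on $(0,x_1]$ and $\beta_k(x_1)\lambda_l<c/x_1$ for distinct $k,l\le d$. Set $z_*=z(x_*)$, $z_1=z(x_1)$ and $z_2=(z_1+z_*)/2$.

Condition on $S$, with $\|SS^*/N-I\|\le N^{-1/4}$, which holds w.h.p. Then $H^\circ=XX^*$, where
$$X=N^{-1/2}[\sqrt{w_k}D_k^*Y]_{k\le d}=P+X_0,$$
and the signal part $P$ has rank at most $K^2$. Theorem 1 applies to $\mathcal X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$.

Index the blocks of a matrix $Z$ by $0,1,\dots,d$. The matrix $\mathcal S(Z)$ has zero $(0,k)$ and $(k,0)$ blocks for $k\ge1$, and
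$$\mathcal S(Z)_{00}=\sum_{k,l}\frac{\sqrt{w_kw_l}}N\operatorname{Tr}(Z_{kl})D_k^*D_l,\qquad \mathcal S(Z)_{kl}=\frac{\sqrt{w_kw_l}}N\operatorname{Tr}(D_kZ_{00}D_l^*)I_N .$$
For $\zeta^2=z(x)$ and $\Delta=\operatorname{diag}(1-w_kx)\otimes I_N$, take
$$Z^{-1}=\begin{pmatrix}\frac{c}{x\zeta}I&-P\\-P^*&\zeta\Delta\end{pmatrix}.$$
When $Z$ is bounded, it differs from its value at $P=0$ by a bounded matrix of bounded rank. Since $N^{-1}\operatorname{Tr}D_kD_l^*\to c\,\delta_{kl}$, we obtain
$$Z^{-1}+A_0+\mathcal S(Z)=\zeta I+o(1). \tag{4}$$
Moreover,
$$P\Delta^{-1}P^*=\sum_{k,l\le d}\beta_k(x)\lambda_l\,(D_k^*u_l)(D_k^*u_l)^*+o(1). \tag{5}$$

*Eigenvalue bounds.* Let $x\in(0,1)$. If $\limsup\|P\Delta^{-1}P^*\|<c/x$, then $Z$ is positive and bounded, so $\|X\|^2\le z(x)+o_P(1)$. The other sign in Theorem 1 is obtained by conjugating with $\operatorname{diag}(I,-I)$. This argument applies to any bounded $P$ of bounded rank.

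With $P$ replaced by $0$ and $x=x_1$, interlacing gives the bound on $t_{K^2+1}$. Under the hypothesis of item 3, the sum in (5) has the eigenvalue $\sum_k\beta_k\lambda_k$ on $g$, and its other nonzero eigenvalues are the $\beta_k\lambda_l$, $k\ne l$. Letting $x\uparrow x_*$ gives $t_1\le z_*+o_P(1)$. Replacing $P$ by its rank-one modification $(I-gg^*)P$ and taking $x=x_1$ gives the bound on $t_2$.

*Spectral measures.* Take $x<0$ small and $\zeta=i|z(x)|^{1/2}$, so that $\|Z\|\le2/|\zeta|$. By (4),
$$G-Z=G\big(\mathcal S(G-Z)+o(1)\big)Z,$$
whence $\|G-Z\|\to0$. By (5) and (A3), $\zeta^{-1}Z_{00}g=g/h(x)+o(1)$. The Gaussian Poincaré inequality removes the expectation, and therefore
$$y^*(z(x)-H)^{-1}g-\frac{y^*g}{h(x)}\to0,\qquad \frac1N\operatorname{Tr}(z(x)-H)^{-1}\to x. \tag{6}$$

The spectrum of $H$ is bounded w.h.p. Hence its spectral measure at $g$ converges to a probability measure $\nu$ with $\int(z(x)-t)^{-1}\nu(dt)=1/h(x)$. Approximating a continuous $\chi$ by combinations of resolvent kernels gives $y^*\chi(H)g-y^*g\int\chi\,d\nu\to0$.

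The inverse function $x(z)$ continues analytically from infinity along $(z_1,\infty)$, where it is real. Since $xh(x)$ decreases, $x_*$ is the only zero of $h$ in $(0,x_1)$. By Stieltjes inversion and (3), the restriction of $\nu$ to $(z_1,\infty)$ is $q\delta_{z_*}$. This completes items 1 and 3. Continuing the second limit in (6) to $x_*$ gives item 2. ∎

### B. A Wishart matrix after adaptive products

For $A\ge0$ and a subspace $L$, define the Schur complement $A_{/L}$ by its quadratic form
$$A_{/L}[x]=\min_{l\in L}(x+l)^*A(x+l).$$
The next lemma is the adaptive form of a classical fact, as used in [17].

**Lemma 1.** *Let $W$ be complex Wishart with $n\ge M$ degrees of freedom and covariance $\Sigma>0$. Let $L$ be spanned by $l_1,\dots,l_r$, where $l_j$ depends only on $Wl_1,\dots,Wl_{j-1}$ and on independent randomness. Let $x$ depend only on $Wl_1,\dots,Wl_r$ and that randomness. Conditionally on these data, $W_{/L}[x]$ is distributed as $\Sigma_{/L}[x]$ times a $\mathrm{Gamma}(n-\dim L,1)$ variable.*

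*Proof:* For fixed $l\neq0$, the matrix $W_{/\mathbb Cl}$ is independent of $Wl$, and is Wishart with $n-1$ degrees of freedom and covariance $\Sigma_{/\mathbb Cl}$. Suppose that $W$ is known on a subspace $L'$. Then $W-W_{/L'}$ is known, so observing $Wl$ amounts to observing $W_{/L'}l$. Since $(W_{/L'})_{/\mathbb Cl}=W_{/(L'+\mathbb Cl)}$, induction shows that $W_{/L}$ is conditionally Wishart with parameters $n-\dim L$ and $\Sigma_{/L}$. ∎

## IV. An LP method consistent down to the threshold

### A. Construction

Almost all the snapshots are used to calibrate the array and to draw up a short list of beams. The likelihood is then penalized on this list.

Split the snapshots into blocks of sizes $N_0,N_1,N_1$, with $N_1=\lceil N\ell^{-1/3}\rceil$. Divide the three sample covariance matrices by the mean eigenvalue of the first, and call the results $R_0,R_1,R_2$. Put $\hat B=R_1-I$. Let $\mathcal G$ be the group of $M\lceil\ell\rceil$ equally spaced angles. To *select* by a score means to keep the $Q=\lceil\ell^{20}\rceil$ angles of $\mathcal G$ with the largest scores (all of them if there are fewer).

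*Step 1: candidate gains.* A design $\pi$ consists of at most $\bar K$ angles $\phi_k\in\mathcal G$ with weights $\omega_k\in\{1,\dots,\lceil\ell\rceil\}/\lceil\ell\rceil$. Draw a standard complex Gaussian $M\times\bar K^2$ matrix $\Omega$, and set
$$H_\pi=\sum_k\omega_kD_{\phi_k}^*R_0D_{\phi_k},\qquad r=\lceil\ell^2\rceil.$$
Let $L_\pi$ be the span of the columns of all the $D_{\phi_k}H_\pi^j\Omega$, $0\le j<r$. Take a $1/\ell$-net, of size $\ell^{O(1)}$, of the unit sphere of the range of $H_\pi^r\Omega$, chosen as a function of that range. In each of its vectors, set to zero the entries of modulus above $\ell^2/\sqrt M$. Call the resulting set $\mathcal N_\pi$.

*Step 2: bright directions.* Let $v_0$ maximize $v^*\hat Bv$ over $\bigcup_\pi\mathcal N_\pi$. Select a set $\Theta$ by the score $(D_\theta v_0)^*\hat B(D_\theta v_0)$. Retain only the designs whose angles lie in $\Theta_0=\Theta-\Theta$.

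*Step 3: faint directions.* For each retained $\pi$ and each $v\in\mathcal N_\pi$, write $x_\theta=D_\theta v$ and $L=L_\pi$, and start a list with $\Theta_0$. Repeat the following round $\bar K$ times. For every matrix $E$ formed by at most $\bar K$ beams $x_\psi$, with $\psi$ in the list at the start of the round and $E^*\hat BE>0$, put
$$\hat\alpha(y)=(E^*\hat BE)^{-1}E^*\hat By,\qquad \hat B^E=\hat BE(E^*\hat BE)^{-1}E^*\hat B .$$
The empty $E$ is included, with both quantities zero. Add to the list the angles selected by each of the two scores
$$|P_Lx_\theta|+|\hat\alpha(x_\theta)|,\qquad T_\theta=(R_0)_{/L}[x_\theta]-(I+\hat B^E)_{/L}[x_\theta], \tag{7}$$
where $P_L$ is the orthogonal projector on $L$. The first score picks the beams that are contaminated by the calibration or by stronger sources. The second measures unexplained power.

*Step 4: penalization.* Let $\mathcal F_k$ be the family of $k$-dimensional spaces spanned by $k$ beams of one list. Let $\hat\rho_k$ be the maximum of $1$ and of the smallest eigenvalues of the compressions of $R_2$ to these spaces. With $f(x)=x-\log x$, define
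$$\hat K=\operatorname*{argmax}_{0\le k\le\bar K}\Big\{N_1\sum_{i\le k}\big(f(\hat\rho_i)-1\big)-k\sqrt\ell\Big\}. \tag{8}$$
The likelihood term has the form found in [3, Prop. 1], with $\hat\rho_i$ in place of the sample eigenvalues. For fixed $\bar K$, the number of arithmetic operations is polynomial in $M$.

### B. Consistency

**Theorem 2.** *In any scenario, let $K_+$ be the number of indices $k$ with $\liminf q\lambda_{k,N}/\tau>1$. Then $\mathbb P(K_+\le\hat K\le K)\to1$. In particular, $\hat K$ is consistent if $K=0$ or $\liminf q\lambda_{K,N}/\tau>1$.*

*Proof:* By scale invariance, take $\sigma=1$. The normalizing factor is $1+O(\ell/M)$ w.h.p. It does not affect $L_\pi$ or $\mathcal N_\pi$, and it is negligible in all the estimates below.

We use two standard facts. First, on a fixed space of dimension $j\le C\ell^2$ and for $t\le\ell^2$, a sample covariance from $N_1$ snapshots has error at most $C\sqrt{(j+t)/N_1}$, with probability at least $1-2e^{-t}$. Second, Parseval's identity gives
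$$\sum_{\theta\in\mathcal G}|y^*D_\theta v|^2=M\lceil\ell\rceil\sum_m|y_m|^2|v_m|^2. \tag{9}$$

*No overestimation.* The families $\mathcal F_k$ have size $\ell^{O(1)}$ and do not depend on the last block. On all their members, $R_2$ equals $I+B$ up to $C\sqrt{\log\ell/N_1}$ w.h.p. For $k>K$, each member meets the kernel of $B$ nontrivially. Hence $N_1(f(\hat\rho_k)-1)=O(\log\ell)$, and the $k$th increment in (8) is negative.

Assume from now on that $K_+\ge1$, so that $q>0$. The assertions that follow hold w.h.p. Replacing $g$ by $u_1$, we may take $\theta_1=0$. Let $\bar\theta_k$ be the point of $\mathcal G$ nearest to $\theta_k$, so that $\|D_{\bar\theta_k}-D_k\|\le\pi/\ell$.

*A good candidate exists.* Consider the deterministic design with angles $\bar\theta_k$, $k\le d$, and weights nearest to $w_k$. Call it $\pi$. Proposition 1 applies to $H=H_\pi$, because $M/N_0\to c$. Let $v_*=\Pi g/|\Pi g|$, and let the columns of $\Xi$ be the top $\bar K^2$ eigenvectors of $H$.

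The square matrix $\Xi^*\Omega$ is standard Gaussian, so $\|\Omega\|$ and $\|(\Xi^*\Omega)^{-1}\|$ are at most $M$. For $a=(\Xi^*\Omega)^{-1}\Xi^*H^{-r}v_*$, we get
$$|H^r\Omega a-v_*|\le M^2\big((z_1+o(1))/z_2\big)^r\to0 .$$
Clipping removes at most $M/\ell^4$ entries. By (A2), it changes any inner product with a vector $D_\theta g$ by at most $1/\ell$. Proposition 1 therefore provides $v\in\mathcal N_\pi$ with $|v|\le1$ and
$$u_l^*D_{\bar\theta_k}v=\sqrt q\,\delta_{kl}+o(1)\qquad(k,l\le K). \tag{10}$$

*Step 2 retains it.* Put $\eta=\ell^2/\sqrt N$. Step 2 involves polynomially many vectors, on all of which the quadratic forms of $\hat B$ and $B$ differ by at most $\eta$. Thus $v_0^*Bv_0\ge q\lambda_1-o(1)$, and $|u_i^*v_0|\ge1/C$ for some $i$.

If $\lambda_{k,N}>\ell^{-15}$, the angle $\bar\theta_k-\bar\theta_i$ then has score at least $\ell^{-16}$. By (9) and (A2), at most $C\ell^{19}<Q$ angles have such a score. This applies in particular to $k=1$. So $\Theta_0$ contains every $\bar\theta_k$ with $\lambda_{k,N}>\ell^{-15}$, and $\pi$ is retained.

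*Step 3 finds the other directions.* We show by induction on $k\le K_+$ that the list of $(\pi,v)$ contains $\bar\theta_1,\dots,\bar\theta_k$ after $k$ rounds. We may assume that $\lambda:=\lambda_{k,N}\le\ell^{-15}$. Note that $\eta\le\ell^2\lambda$.

Let $j<k$ be the number of SNRs above $\ell^7\lambda$, and take $E=[x_{\bar\theta_1},\dots,x_{\bar\theta_j}]$. Define $\alpha$ and $B^E$ like $\hat\alpha$ and $\hat B^E$, with $B$ in place of $\hat B$. Split $U$ and $\Lambda$ into the parts $U_s,\Lambda_s$ of the first $j$ sources and the remaining parts $U_w,\Lambda_w$. By (10),
$$U_s^*E=\sqrt qI+o(1),\qquad U_w^*E=o(1),\qquad E^*BE\ge(q/2)\ell^7\lambda I .$$

Multiply the equation $E^*B(y-E\alpha(y))=0$ by $\Lambda_s^{-1}(E^*U_s)^{-1}$. Since $\|\Lambda_s^{-1}\|\|\Lambda_w\|\le1$, it becomes $(\sqrt qI+o(1))\alpha(y)=U_s^*y+o(|y|)$. Hence $|\alpha(y)|\le C|y|$.

The form $y^*(B-B^E)y$ is the minimum of $(y-Ea)^*B(y-Ea)$, attained at $a=\alpha(y)$. We bound it below by keeping only source $k$, and above by trying $a=(U_s^*E)^{-1}U_s^*y$. For $|y|\le2$, this gives
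$$\lambda\big(|u_k^*y|^2-o(1)\big)\le y^*(B-B^E)y\le C\ell^7\lambda|U^*y|^2. \tag{11}$$

For every $\theta\in\mathcal G$, the compression of $\hat B-B$ to the span of $L$, $E$ and $x_\theta$ has norm at most $\eta$. Indeed, these spaces have dimension $O(\ell^2)$ and do not depend on the second block. So $E^*\hat BE>0$, and for $y$ in such a space,
$$|\hat\alpha(y)-\alpha(y)|=\big|(E^*\hat BE)^{-1}E^*(\hat B-B)(y-E\alpha(y))\big|\le C\ell^{-5}|y|. \tag{12}$$

Call $\theta$ *clean* if the first score in (7) is at most $\delta=\ell^{-4}$. By (9) and (12), at most $C\ell^{15}$ angles are either not clean or such that $|U^*x_\theta|>\delta$. If $\bar\theta_k$ is not clean, the first score therefore selects it. Suppose that it is clean.

For clean $\theta$ and each $A\in\{B,B^E,\hat B^E\}$, we have $x_\theta^*Ax_\theta\le C\delta^2$. For the last two matrices this follows from $|\alpha(x_\theta)|+|\hat\alpha(x_\theta)|\le C\delta$. For $B$, use also (11) and $\ell^7\lambda\le\delta^2$. Comparison with $l=0$ shows that the minimizer $l_A$ in $(I+A)_{/L}[x_\theta]$ satisfies
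$$|l_A|\le2|P_Lx_\theta|+(x_\theta^*Ax_\theta)^{1/2}\le C\delta .$$
At each of the three points $y=x_\theta+l_A$, both $\alpha(y)$ and $\hat\alpha(y)$ are thus $O(\delta)$. The identity
$$y^*B^Ey=\max_a\,\{2\operatorname{Re}a^*E^*By-a^*E^*BEa\}$$
and its analogue for $\hat B$ give $|y^*(\hat B^E-B^E)y|\le C\eta\delta=o(\lambda)$.

Consequently, the difference
$$(I+B)_{/L}[x_\theta]-(I+\hat B^E)_{/L}[x_\theta]$$
lies, up to $o(\lambda)$, between the values of $y^*(B-B^E)y$ at $y=x_\theta+l_B$ and at $y=x_\theta+l_{B^E}$. By (10) and (11), it is at least $(q-o(1))\lambda$ for $\theta=\bar\theta_k$. It is $o(\lambda)$ for every clean $\theta$ with $|U^*x_\theta|\le\delta$.

By Lemma 1, $(R_0)_{/L}[x_\theta]=\gamma_\theta\,(I+B)_{/L}[x_\theta]$ up to the negligible normalization, where $N_0\gamma_\theta$ has the conditional law $\mathrm{Gamma}(N_0-\dim L,1)$. This holds for each of the $\ell^{O(1)}$ members of $\mathcal N_\pi$. Chernoff's inequality and a union bound, which also covers our choice of $v$, give
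$$\max_{\theta\in\mathcal G}\gamma_\theta\le1+(1+o(1))\tau,\qquad \gamma_{\bar\theta_k}=1+o(\tau).$$
For clean $\theta$ we also have $(I+B)_{/L}[x_\theta]\le1+o(1)$. Hence $T_{\bar\theta_k}\ge(q-o(1))\lambda$, whereas all but $C\ell^{15}$ angles have $T_\theta\le(1+o(1))\tau+o(\lambda)$. As $\liminf q\lambda/\tau>1$, the second score selects $\bar\theta_k$. This completes the induction.

*No underestimation.* For $k\le K_+$, (10) shows that the span of $x_{\bar\theta_1},\dots,x_{\bar\theta_k}$ belongs to $\mathcal F_k$, and that $B\ge q\lambda_{k,N}/(2k)$ on it. Thus $\hat\rho_k\ge1+\tau/C$ and $N_1(f(\hat\rho_k)-1)\ge\ell^{2/3}/C$. The $k$th increment in (8) is positive. ∎

## V. Optimality of the threshold

**Theorem 3.** *Fix SNR sequences as in (A1), with $K\ge1$, and take $\sigma=1$. Let $\tilde K$ be any estimator. It may be randomized, and may know the SNRs and the directions fixed below.*

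*(a) Assume $q>0$ and $\limsup q\lambda_{K,N}/\tau<1$. Fix $\theta_1,\dots,\theta_{K-1}\in2\pi\mathbb Q$ whose differences $\theta_k-\theta_l$, $k\ne l$, are nonzero and pairwise distinct modulo $2\pi$. There is a scenario with these directions and $K$ sources such that, if $\mathbb P_K$ is its law and $\mathbb P_{K-1}$ is the law with the last source removed,*
$$\mathbb P_K(\tilde K\ne K)+\mathbb P_{K-1}(\tilde K\ne K-1)\ge1-o(1).$$

*(b) Assume $\sum_k\lambda_k^2<c$, and fix any directions satisfying the first half of (A3). If $\tilde K$ is consistent under pure noise, there is a scenario with these sources and $|g_m|=M^{-1/2}$ in which $\mathbb P(\tilde K=0)\to1$.*

The configurations allowed in (a) are dense. The proof of (a) occupies Sections V-A to V-D. It follows the truncated second moment scheme, classical for detecting one of many orthogonal signals [18]. The additional work is to carry it out under the posterior law of the gains. Write $\lambda=\lambda_{K,N}$, so that $\lambda\le\tau/q$ for large $N$, and let $\kappa=\ell/\sqrt M$.

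### A. The prior

Choose an integer $p\ge2$ with $\theta_k\in(2\pi/p)\mathbb Z$ for all $k<K$. We may assume that $p$ divides $M$, by giving zero gain to the last few sensors and discarding them. Group the sensors by their index modulo $p$, and let $P_1,\dots,P_p$ be the coordinate projectors of the groups.

Draw the vectors $P_rg$ independently and uniformly on the spheres of radius $p^{-1/2}$. The vectors $D_\omega g$, for $\omega\in(2\pi/p)\mathbb Z$ modulo $2\pi$, are then exactly orthonormal.

Fix a closed arc of positive length disjoint from $(2\pi/p)\mathbb Z$. Let $\mathcal I$ be its intersection with $(2\pi/M)\mathbb Z$, so that $|\mathcal I|\ge M/C$. Let $\mathbb P$ be the joint law of $(g,Y)$ with the first $K-1$ sources, and $\mathbb P_\theta$ the law with the last source added at $\theta\in\mathcal I$.

Let $\mathcal U$ be the group of unitary matrices that commute with all the $P_r$. It preserves the prior and commutes with $D_1,\dots,D_{K-1}$. If $\omega\in(2\pi/M)\mathbb Z\setminus(2\pi/p)\mathbb Z$, then $\operatorname{Tr}P_rD_\omega=0$ for every $r$. For such $\omega$, and for bounded random vectors $x,y$ with a $\mathcal U$-invariant joint law,
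$$\Pr(|x^*D_\omega y|>t)\le Ce^{-Mt^2/C}. \tag{13}$$
Indeed, after an independent Haar rotation, polarization in each group reduces the claim to Lévy's inequality for a traceless quadratic form on a sphere. In particular, the prior satisfies (A2) and $\max_{k<K}|u_k^*D_\theta g|\le\kappa$ w.h.p.

Under $\mathbb P$, the posterior law $\mu_Y$ of $g$ has density proportional to $\exp(Ng^*Hg)$ with respect to the prior, where
$$H=\sum_{k<K}\frac{\lambda_{k,N}}{1+\lambda_{k,N}}D_k^*RD_k,\qquad R=\frac{YY^*}N .$$
Let $e$ be a top unit eigenvector of $H$. As a substitute for $e$ that has a smooth density, we use an auxiliary vector $v$. Given $Y$, its law $\mu_Y^\circ$ has density proportional to $\exp(\ell Nv^*Hv)$ on the unit sphere.

### B. The posterior

**Lemma 2.** *There are a constant $C_0$ and sets $\mathcal Y\subset\{\|R\|\le C_0\}$ with the following properties. Under $\mathbb P_\theta$, uniformly in $\theta\in\mathcal I$, we have $Y\in\mathcal Y$ w.h.p., $|e^*g|^2\to q$ and $|v^*g|^2\to q$. For each $\varepsilon>0$, all large $N$ and all $Y\in\mathcal Y$,*
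$$\sup_{y\perp e,\ |y|\le1}\mu_Y(|y^*g|>\varepsilon)\le \exp(-N/C_\varepsilon). \tag{14}$$

*Proof:* Work first under $\mathbb P$. By $\mathcal U$-invariance, we may fix $g=M^{-1/2}(1,\dots,1)^T$. Proposition 1 gives $t_1\to z_*$, $t_1-t_2\ge1/C$ w.h.p., and $|e^*g|^2\to q$. We claim that, for each $r$,
$$|P_re|^2\to\frac1p,\qquad \frac1N\operatorname{Tr}P_r(t_1-H)^{+}\to\frac{1-q}p, \tag{15}$$
where $^+$ denotes the pseudoinverse.

The cyclic shift of the sensors fixes $g$, preserves the law of $Y$, acts on $H$ by conjugation, and permutes the $P_r$ cyclically. So, for a Lipschitz function $\chi$, the laws of $|P_r\chi(H)g|$ and $N^{-1}\operatorname{Tr}P_r\chi(H)$ do not depend on $r$. On $\{\|R\|\le C_0\}$, both are $O(N^{-1/2})$-Lipschitz functions of $Y$ in Frobenius norm, and hence concentrate. Take for $\chi$ a cutoff isolating $z_*$, and then $\chi(t)=(z_*-\min(t,z_2))^{-1}$. Proposition 1 yields (15).

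The last source changes $R$ and $H$ by $o_P(1)$ in norm, so these limits also hold under $\mathbb P_\theta$, uniformly in $\theta$. Define $\mathcal Y$ by the norm bound, the spectral gap, and (15) with a slowly vanishing tolerance. A spherical cap of fixed radius has measure at least $\exp(-CM)$. Since $\ell\to\infty$, the gap forces $|v^*e|\to1$, and so $|v^*g|^2\to q$.

To prove (14), fix $Y\in\mathcal Y$ and a small $\delta>0$. Let $x$ be centered complex Gaussian with covariance $N^{-1}(t_1-H+\delta ee^*)^{-1}$. Let $\mathcal E$ be the event that $\big||P_rx|-p^{-1/2}\big|\le\delta$ for all $r$, and let $\bar x$ be $x$ with every block rescaled to norm $p^{-1/2}$. Polar coordinates in each block give, for every measurable set $\mathcal A$,
$$\mu_Y(\mathcal A)\le \exp(C\delta N)\,\Pr(\mathcal E,\ \bar x\in\mathcal A)/\Pr(\mathcal E).$$

Write $x=ae+x_\perp$, a sum of independent terms. By (15), each block of $\sqrt q\,e+x_\perp$ has squared norm $1/p+o_P(1)$. Also $\Pr(|a-\sqrt q|\le\delta/2)\ge\exp(-C\delta N)$. Hence $\Pr(\mathcal E)\ge\exp(-C\delta N)$.

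On the other hand, for $y\perp e$ with $|y|\le1$, the gap gives $\Pr(|y^*x|>\varepsilon/2)\le\exp(-\varepsilon^2N/C)$. The constants do not depend on $\delta$, and $|x-\bar x|\le\sqrt p\,\delta$ on $\mathcal E$. Taking $\delta$ small compared with $\varepsilon^2$ proves (14). ∎

### C. Exponential moments along data-dependent beams

Let $Y$ have its law under $\mathbb P$. Given $Y$, draw $g,g'\sim\mu_Y$ and $v\sim\mu_Y^\circ$ independently, and put $\xi=(\xi_1,\xi_2,\xi_3)=(g,g',v)$. Until the end of Section V-D, $\mathbb E$ refers to this joint law.

The vectors $\xi_i$ depend strongly on $Y$. The next lemma shows that, once they are steered to angles of $\mathcal I$, their output powers obey the same exponential bound as beams independent of $Y$.

**Lemma 3.** *Fix $\vartheta_1,\vartheta_2,\vartheta_3\in\mathcal I$. Let an event $\mathcal A$, real numbers $a_i$ and vectors $x_i$ be determined by $\xi$, with $|a_i|\le C\tau$ and $|x_i-D_{\vartheta_i}\xi_i|\le C\kappa$ on $\mathcal A$. Put $\mathcal A'=\mathcal A\cap\{\|R\|\le C_0\}$ and*
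$$F_i=(1-a_i|x_i|^2)^N\exp(Na_ix_i^*Rx_i).$$
*Then, uniformly in these choices,*
$$\mathbb E\Big[1_{\mathcal A'}F_1F_2F_3\exp\Big(-N\sum_{i<j}a_ia_j|x_i^*x_j|^2\Big)\Big]\le1+o(1), \tag{16}$$
$$\mathbb E\big[1_{\mathcal A'}(F_1F_2F_3)^2\big]\le M^{C}. \tag{17}$$

*Proof:* Let $A=1_{\mathcal A}\sum_ia_ix_ix_i^*$ and $F_A=\det(I-A)^N\exp(N\operatorname{Tr}AR)$. Since $N\tau^3\to0$, a second-order expansion of $\log\det(I-A)$ shows that the integrand in (16) is $(1+o(1))1_{\mathcal A'}F_A$.

Take as reference measure for $(Y,\xi)$ the product of the standard Gaussian law, two copies of the prior, and the uniform law on the sphere. The joint density is
$$\rho(Y,\xi)=\text{const}\cdot\frac{\exp(Ng^*Hg+Ng'^*Hg'+\ell Nv^*Hv)}{\mathcal Z(Y)\,\mathcal Z^\circ(Y)},$$
where $\mathcal Z$ and $\mathcal Z^\circ$ are the normalizing constants of $\mu_Y$ and $\mu^\circ_Y$. For fixed $\xi$, the Gaussian change of variables $Y'=(I-A)^{1/2}Y$ gives the identity
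$$\mathbb E\big[F_A\,\rho(Y',\xi)/\rho(Y,\xi)\big]=1. \tag{18}$$
We show that this substitution hardly decreases $\rho$.

Let $X=[x_1,x_2,x_3]$, and let $R',H'$ be built from $Y'$. On $\mathcal A'$, we have $(I-A)^{1/2}=I+X\Gamma X^*$ with $\|\Gamma\|\le C\tau$. So every unit vector $y$ satisfies
$$N|y^*(H'-H)y|\le CN\tau\sum_{k<K}\big(|X^*D_ky|^2+|X^*RD_ky|^2\big)\le C\tau\big(J(y)+\ell^2\big),$$
where
$$J(y)=M\sum_{i\le3}\sum_{k<K}\big(|\xi_i^*D_{\vartheta_i}^*D_ky|^2+|\xi_i^*D_{\vartheta_i}^*RD_ky|^2\big).$$

Draw further conditionally independent samples $g''\sim\mu_Y$ and $v''\sim\mu_Y^\circ$. The ratio $\mathcal Z(Y')/\mathcal Z(Y)$ is the conditional mean of $\exp(Ng''^*(H'-H)g'')$, and similarly for $\mathcal Z^\circ$. Let $J$ be the sum of $J(y)$ over $y=g,g',v,g'',v''$. On $\mathcal A'$ we obtain
$$\frac{\rho(Y,\xi)}{\rho(Y',\xi)}\le W:=\mathbb E\big[\exp\big(C\ell\tau(J+\ell^2)\big)\,\big|\,Y,\xi\big].$$
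After enlarging $C$, the same bound holds with $2A$ in place of $A$. Since $F_A^2\le M^CF_{2A}$, identity (18) gives
$$\mathbb E[1_{\mathcal A'}F_A/W]\le1,\qquad \mathbb E[1_{\mathcal A'}F_A^2/W]\le M^C .$$

The joint law of $Y$ and the five samples is $\mathcal U$-invariant, and so is the event $\{\|R\|\le C_0\}$. By (13), $\Pr(J>s,\ \|R\|\le C_0)\le Ce^{-s/C}$. Jensen's inequality then gives $\mathbb E[1_{\mathcal A'}(W-1)^j]\le C_j(\ell^3\tau)^j$ for every fixed integer $j\ge1$.

Thus, with $\mathcal B=\mathcal A'\cap\{W>1+M^{-1/4}\}$, the quantity $\mathbb E[W1_{\mathcal B}]$ decays faster than every power of $M$. By Cauchy–Schwarz,
$$\mathbb E[1_{\mathcal A'}F_A]\le1+M^{-1/4}+\big(M^C\,\mathbb E[W1_{\mathcal B}]\big)^{1/2}=1+o(1).$$
This proves (16). Applying it with $2a_i$ in place of $a_i$ gives (17). ∎

### D. Proof of Theorem 3(a)

Let $\Sigma_g$ be the covariance with $K-1$ sources. Put
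$$u=D_\theta g,\qquad x=\Sigma_g^{-1}u,\qquad a=\frac{\lambda}{1+\lambda u^*x}.$$
Given $g$, the likelihood ratio for adding the last source is
$$\mathrm{LR}_\theta(g,Y)=(1-a\,u^*x)^N\exp(Na\,x^*Rx).$$
If $\max_{k<K}|u_k^*u|\le\kappa$, then $x=u+O(\kappa)$, and both $u^*x$ and $|x|^2$ equal $1+O(\kappa^2)$. As $N\tau\kappa^2\to0$, the likelihood ratio is then $1+o(1)$ times a factor $F_i$ of Lemma 3, with $a_i=\lambda(1+o(1))$.

Put also $Z_\theta=(D_\theta v)^*R(D_\theta v)-1$. For $x_3=D_\theta v$, we have
$$F_3=\exp\big(Na_3Z_\theta-Na_3^2/2+o(1)\big).$$

Fix a small $\varepsilon>0$ and set $s=\varepsilon\tau/q\ge\varepsilon\lambda$. Let $\mathcal T_\theta$ be the set of $(g,Y,v)$ such that $Y\in\mathcal Y$ and
$$\max_{k<K}|u_k^*D_\theta g|\le\kappa,\qquad |e^*g|^2\le q+\varepsilon,\qquad \big||v^*g|^2-q\big|\le\varepsilon,\qquad Z_\theta\le q\lambda+3s .$$
Define
$$\mathcal L_\theta(Y,v)=\int\mathrm{LR}_\theta\,1_{\mathcal T_\theta}\,d\mu_Y .$$
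Without the indicator, this would be the likelihood ratio of the laws of $Y$ under $\mathbb P_\theta$ and $\mathbb P$. All the estimates below are uniform over $\mathcal I$.

*First moment.* We have $\mathbb E\mathcal L_\theta=\mathbb P_\theta(\mathcal T_\theta)$. By (13) and Lemma 2, every condition but the last holds w.h.p. Apply (16) with $a_2=0$ and $a_3=s$. The probability that only the last condition fails is at most
$$\exp\Big(N\big[s\lambda(q+\varepsilon)+s^2/2-s(q\lambda+3s)\big]+o(\ell)\Big)\le \exp(-Ns^2)\to0 .$$
So $\mathbb E\mathcal L_\theta\to1$.

*Distinct angles.* Write $\mathbb E[\mathcal L_\theta\mathcal L_{\theta'}]$ as an expectation over $(Y,g,g',v)$. On $\{|g^*D_{\theta'-\theta}g'|\le\kappa\}$, the exponent in (16), with $a_3=0$, is $o(1)$. By (13), the complement has probability at most $Ce^{-\ell^2/C}$, so it is negligible by (17) and Cauchy–Schwarz. Hence
$$\mathbb E[\mathcal L_\theta\mathcal L_{\theta'}]\le1+o(1)\qquad(\theta\ne\theta').$$

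*Equal angles.* Suppose that both $(g,Y,v)$ and $(g',Y,v)$ lie in $\mathcal T_\theta$. Then $|g^*g'|>q+2\varepsilon$ implies $|g^*(I-ee^*)g'|>\varepsilon$. This event is negligible by (14) and (17).

On its complement, bound the indicator of the last condition by $\exp(-Nq\lambda(Z_\theta-q\lambda-3s))$, and apply (16) with $a_3=-q\lambda$. This gives
$$\begin{aligned}\mathbb E\mathcal L_\theta^2&\le\exp\Big(N\big[\lambda^2(q+2\varepsilon)^2-2q\lambda^2(q-\varepsilon)+\tfrac12q^2\lambda^2+q\lambda(q\lambda+3s)\big]+o(\ell)\Big)+o(1)\\&\le\exp\big(\tfrac12Nq^2\lambda^2+C\varepsilon\ell\big)=M^{(q\lambda/\tau)^2+C\varepsilon}.\end{aligned}$$
For $\varepsilon$ small enough, the last quantity is $o(|\mathcal I|)$.

The three estimates show that $|\mathcal I|^{-1}\sum_\theta\mathcal L_\theta\to1$ in $L^2$. The likelihood ratio of the mixture $|\mathcal I|^{-1}\sum_\theta\mathbb P_\theta$ is at least this average, and has mean one. So the two marginal laws of $Y$ are at total variation distance $o(1)$.

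The sum of the two error probabilities, averaged over $(g,\theta)$, is therefore at least $1-o(1)$. Since the prior satisfies (A2) and $\max_{k<K}|u_k^*D_\theta g|\le\kappa$ w.h.p., we can choose for each $N$ a pair $(g,\theta)$ with these properties for which the sum is at least $1-o(1)$. These pairs form the required scenario. ∎

### E. Proof of Theorem 3(b)

We use a conditioned second moment, in the manner of [19]. Give the $g_m$ independent uniform phases. Restrict the mixture likelihood ratio against pure noise to the event $SS^*\le(1+\varepsilon)NI$, which holds w.h.p.

Let $X=U\Lambda^{1/2}S$, and denote independent copies by primes. The second moment is the mean of $\exp(2\operatorname{Re}\operatorname{Tr}X^*X')$ over the two restricted copies. Dropping the restriction on $S'$ and integrating it out gives the bound
$$\mathbb E\exp\big((1+\varepsilon)N\operatorname{Tr}BB'\big)=\mathbb E\exp(b^*Ab).$$
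Here the entries of $b$ are independent and uniform on the unit circle, and
$$A_{mm'}=(1+\varepsilon)\frac N{M^2}\Big|\sum_k\lambda_{k,N}e^{i(m-m')\theta_k}\Big|^2 .$$
The matrix $A$ is positive semidefinite, has rank at most $K^2$, and has row sums $(1+\varepsilon)\sum_k\lambda_k^2/c+o(1)$. For small $\varepsilon$ and large $N$, its norm is therefore at most some $\varrho<1$.

Let $z$ be a standard complex Gaussian vector. Since $\mathbb E\exp(2\operatorname{Re}\bar tb_m)\le\exp(|t|^2)$ for $t\in\mathbb C$,
$$\mathbb E\exp(b^*Ab)=\mathbb E\exp(2\operatorname{Re}z^*A^{1/2}b)\le\mathbb E\exp(z^*Az)\le(1-\varrho)^{-K^2}.$$
By Cauchy–Schwarz, the event $\{\tilde K\neq0\}$, whose probability vanishes under pure noise, also has vanishing probability under the mixture. The same then holds for some deterministic sequence of phases. ∎

## VI. Numerical examples

We evaluate the asymptotic formula (1) at $M=1000$ and $N=2000$. No simulation is involved. Here $\sqrt c\approx0.707$ and $\tau\approx0.083$.

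With the two brightest sources of the example in [3], $\lambda_1=\sqrt c+4$ and $\lambda_2=\sqrt c+3$, equation (2) gives $q\approx0.93$. The threshold for a further faint source is about $0.089$. This is 9 dB below the eigenvalue threshold, and the unknown gains cost only 0.3 dB.

With three sources of SNR $0.5$, no sample eigenvalue leaves the Marcenko–Pastur support in the limit. Yet $q=1/4$, so the three sources are counted consistently, and the threshold for a fourth faint source is $4\tau$.

The estimator of Section IV is built to attain the constant, and its logarithmic factors are not tuned for arrays of this size. The constant is minimax over complex gains. If only the phases are unknown, Theorems 2 and 3(b) still apply, but a better constant is not excluded. The cases $q\lambda_{K,N}/\tau\to1$ and $\sum_k\lambda_k^2=c$ are not treated.

## References

[1] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, pp. 387–392, 1985.

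[2] L. Zhao, P. Krishnaiah, and Z. Bai, "On detection of the number of signals in presence of white noise," *J. Multivariate Anal.*, vol. 20, pp. 1–25, 1986.

[3] P. Vallet, P. Loubaton, and X. Mestre, "On the consistency of likelihood penalization methods in large sensor networks," in *Proc. IEEE SAM Workshop*, 2012.

[4] Z. Bai, K. P. Choi, and Y. Fujikoshi, "Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis," *Ann. Statist.*, vol. 46, 2018.

[5] A. Chakraborty, S. S. Mukherjee, and A. Chakrabarti, "High dimensional PCA: a new model selection criterion," arXiv:2011.04470.

[6] J. Hu, J. Zhang, J. Guo, and J. Zhu, "Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues," arXiv:2012.08371.

[7] A. Onatski, M. Moreira, and M. Hallin, "Signal detection in high dimension: the multispiked case," *Ann. Statist.*, vol. 42, 2014.

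[8] A. Paulraj and T. Kailath, "Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase," in *Proc. IEEE ICASSP*, 1985.

[9] A. Weiss and A. Yeredor, "Asymptotically optimal blind calibration of uniform linear sensor arrays for narrowband Gaussian signals," arXiv:2008.13091.

[10] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," arXiv:1611.04196.

[11] Y. Li, K. Lee, and Y. Bresler, "Blind gain and phase calibration via sparse spectral methods," arXiv:1712.00111.

[12] D. Hong et al., "Optimally weighted PCA for high-dimensional heteroscedastic data," arXiv:1810.12862.

[13] X. Yang, S. Sen, and Y. M. Lu, "Sharp spectral thresholds for multi-view spiked Wigner models," arXiv:2605.19894.

[14] H. Du, H. Hu, and S. Lepsveridze, "Optimal spectral algorithms for correlated two-view models in high dimensions," arXiv:2605.19364.

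[15] A. Bandeira, M. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023; arXiv:2108.06312.

[16] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, 2005.

[17] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

[18] Yu. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[19] A. Perry, A. Wein, A. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.
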